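# The smallest mean squared error of L-smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the asymptotically best L-smoothing spline among those with a given null space. The design is regular. The regression function is piecewise smooth, or its image under the operator is piecewise a finite measure of constant sign; jumps are allowed. The mean squared error at the knots, minimized over all variable smoothing parameters, is then $(\Phi+o(1))n^{-4m/(4m+1)}$. Here $m$ is the order of the operator and $\Phi$ is the value of a strictly convex problem with clamped boundary conditions, whose solution determines the optimal smoothing function. For piecewise smooth functions and normal errors of known variance, a choice made from the data attains the same constant.

**Keywords:** Nonparametric regression; variable smoothing parameter; ideal risk; Green function; boundary effects.

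## 1. Introduction

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors. The design is regular: for a continuous positive density $p$ on $[0,1]$, the knot $t_i$ lies in the $i$th of $n$ consecutive *cells* $(x_{i-1},x_i]$, each of $p$-measure $1/n$.

Fix an operator $L_0=D^m+\sum_{j<m}a_j(t)D^j$, $m\ge1$, with smooth coefficients and null space $\mathcal N$. The operators of order $m$ with this null space are $L=k(t)L_0$. For a positive measurable $k$ with $k^{-2}$ integrable, the L-smoothing spline $\hat g_k$ (Kimeldorf and Wahba, 1971) minimizes

$$\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1k^2(L_0f)^2\,dt. \tag{1}$$

Its mean squared error and the *ideal risk* are

$$R_n(k)=\frac1n\sum_{i=1}^nE(\hat g_k(t_i)-g(t_i))^2,\qquad R_n^*=\inf_kR_n(k).$$

Abramovich (1993) expressed the asymptotic error for a given $L$ through the Green function of $L^*L+I$. Such a formula raises two questions: which $k$ is best, and how small an error does it give?

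Variable smoothing parameters were studied by Abramovich and Steinberg (1996), and their equivalent kernels by Abramovich and Grinshtein (1999). Pintore et al. (2006) used step functions, and Kim and Huo (2014) proved that generalized cross-validation is asymptotically optimal within a family of step functions. The closest work is Wang et al. (2013). For $L_0=D^m$, a fixed smooth positive shape of $k$ and $g\in C^{2m}$, they derived the error at interior points, integrated it, and made the result convex by the substitution $u=k^2g^{(m)}$. They observed that this functional has no minimizer unless further bounds are imposed. Their expansion is also not uniform in $k$, so it does not determine $R_n^*$.

We minimize the exact risk, with no smoothness or size restriction on $k$. Our assumptions on $g$ are the following.

**(A)** There is a finite set $Z\supset\{0,1\}$ such that $g^{(m-1)}$ has bounded variation on each interval of $[0,1]\setminus Z$. Thus $L_0g$ is a finite signed measure $\mu$ off $Z$. We write $\phi$ for the density of its absolutely continuous part, and take $g$ right-continuous and continuous at 1.

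**(B)** On each of these intervals, either $\mu$ has constant sign or $g\in W_2^{2m}$.

Let $H$ consist of the $u\in W_2^m[0,1]$ whose derivatives of orders $0,\dots,m-1$ vanish at both endpoints. With the convention $0/0=0$, put

$$\mathcal J(u)=\int_0^1\frac{(L_0^*u)^2}{p}\,dt+\sigma^2c_m\int_0^1\Big|\frac{p\phi}{u}\Big|^{1/2m}dt,\qquad c_m=\frac{2m-1}{4m^2\sin(\pi/2m)}. \tag{2}$$

We prove that under (A) and (B)

$$\lim_{n\to\infty}n^{4m/(4m+1)}R_n^*=\Phi=\min\{\mathcal J(u):u\in H,\ u\,L_0g\ge0\}. \tag{3}$$

Where $u_*\phi\neq0$, the optimal $k^2$ is $n^{-2m/(4m+1)}u_*/\phi$, with $u_*$ the minimizer. The precise sense is given in Theorem 2.

For $p=1$ and $L_0=D^m$, the functional (2) is that of Wang et al. The new points are that the exact risk forces $u\in H$, which makes the problem well posed, and that no irregular or $n$-dependent $k$ can do better. The optimum involves only $m$ derivatives of $g$, and depends on them nonlocally. For example, an ideal cubic spline has error $O(n^{-8/9})$ for every Lipschitz convex function. Unless $\phi=0$ almost everywhere, no amount of smoothness improves this order.

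Cancelling bias by varying the amount of smoothing goes back to Abramson (1982). Oehlert (1992) used a penalty vanishing at the endpoints to remove the boundary effects described by Rice and Rosenblatt (1983).

Section 2 contains lemmas on the equivalent kernel that hold for arbitrary $k$. In Section 3 we prove (3) and describe the optimal smoothing functions. Section 4 chooses $k$ from the data.

## 2. The equivalent kernel

Throughout, $h=n^{-1/(4m+1)}$, and constants $C$ depend on neither $n$ nor $k$. In this section and the next, $n$ is large. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(p\,dt)$. We identify a vector in $\mathbb R^n$ with a step function on the cells, so that $\langle a,b\rangle=n^{-1}\sum a_ib_i$. We write $\bar f$ for the vector $(f(t_i))$.

Let $\Gamma(\cdot,\tau)\in\mathcal N$ have derivatives $0,\dots,0,1$ of orders $0,\dots,m-1$ at $\tau$. For $0\le j<m$ put

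$$\Gamma^j_\tau(t)=\partial_\tau^j\Gamma(t,\tau)\,1\{t\ge\tau\},\qquad \Gamma_\tau=\Gamma_\tau^0 .$$

Thus $\Gamma_\tau$ is the one-sided Green function of $L_0$. Each $\Gamma^j_\tau$ is Lipschitz apart from at most one jump, so

$$\|\bar\Gamma^j_\tau-\Gamma^j_\tau\|\le Cn^{-1/2}. \tag{4}$$

The formula $u(\tau)=\langle\alpha,\Gamma_\tau\rangle$ defines an isomorphism from $\mathcal N^\perp$ onto $H$. Its inverse is $\alpha=L_0^*u/p$, and $u^{(j)}(\tau)=\langle\alpha,\Gamma_\tau^j\rangle$. Hence

$$Q(u)=\|\alpha\|^2=\int(L_0^*u)^2/p$$

is equivalent to $\int(u^{(m)})^2$ on $H$.

For a vector $b\perp\bar{\mathcal N}$, define similarly $U_b(\tau)=\langle b,\bar\Gamma_\tau\rangle$. Its left derivatives are $U_b^{(j)}(\tau)=\langle b,\bar\Gamma_\tau^j\rangle$, and those with $j\le m-2$ are Lipschitz. We write $v_n\Rightarrow v$ when the derivatives of orders $0,\dots,m-1$ converge uniformly.

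It is convenient to replace $k^{-2}dt$ by any finite measure $V$ on $(0,1)$. The estimate is then $f=f_0+\int\Gamma_\tau\theta(\tau)\,dV(\tau)$, where $f_0\in\mathcal N$ and $\theta$ minimize $\|y-\bar f\|^2+\int\theta^2dV$. For $dV=k^{-2}dt$ this is (1). An atomic $V$ gives a penalized regression spline with arbitrary knots and a separate penalty at each knot.

Let $S_V$ be the matrix taking $y$ to $\bar f$, so that $nS_V$ is the equivalent kernel at the knots. Then

$$R_n(V)=\|(I-S_V)\bar g\|^2+\frac{\sigma^2}{n}\operatorname{tr}S_V^2 .$$

**Lemma 1.** *The residual $r=(I-S_V)y$ is the unique vector orthogonal to $\bar{\mathcal N}$ such that*

$$\langle b,y\rangle=\langle b,r\rangle+\int U_bU_r\,dV\qquad\text{for all }b\perp\bar{\mathcal N}. \tag{5}$$

*The trace of $S_V^2$ increases with $V$. The infimum $R_n^*$ is the same over finite measures as over smooth positive $k$.*

**Proof.** The normal equations are $r\perp\bar{\mathcal N}$ and $\theta=U_r$, which give (5). So $S_V$ is the identity on $\bar{\mathcal N}$ and equals $A(I+A)^{-1}$ on its complement, where $A$ is the operator of the form $\int U_b^2\,dV$. The eigenvalues of $A$ increase with $V$.

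The functions $U_b$ are bounded and left-continuous. Therefore $A$ is a limit of such operators for smooth positive densities, obtained by spreading the mass of $V$ slightly to the left and adding a small constant. □

**Lemma 2.** *(a) Let $\mathcal N'$ be spanned by $\mathcal N$ and finitely many fixed functions $\Gamma_z^j$, and let $u\in H$ satisfy $L_0^*u/p\perp\mathcal N'$. There is $b\perp\bar{\mathcal N}'$ with $\|b\|^2\le Q(u)$ and*

$$|U_b^{(j)}-u^{(j)}|\le Cn^{-1/2}Q(u)^{1/2},\qquad j<m .$$

*(b) Let $I$ be an interval made of at least $C$ cells, and let $u\in H$ vanish outside $I$. There is $b\perp\bar{\mathcal N}$ such that $b$ and $U_b$ vanish outside $I$, $\|b\|^2\le Q(u)$, and*

$$|U_b^{(j)}-u^{(j)}|\le Cn^{-1/2}|I|^{m-1-j}Q(u)^{1/2},\qquad j<m .$$

**Proof.** Let $\alpha=L_0^*u/p$. Let $P$ be the orthogonal projection onto $\bar{\mathcal N}'$ in case (a), and onto the restrictions of $\bar{\mathcal N}$ to $I$ in case (b). Take $b$ to be the vector of cell averages of $\alpha$, minus $P\alpha$. Then $\|b\|\le\|\alpha\|$ and

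$$U_b^{(j)}(\tau)-u^{(j)}(\tau)=\langle\alpha,\bar\Gamma^j_\tau-\Gamma^j_\tau\rangle-\langle P\alpha,\bar\Gamma^j_\tau\rangle .$$

In case (a), every $f\in\mathcal N'$ satisfies $\|\bar f-f\|\le Cn^{-1/2}\|f\|$ and $\langle\alpha,\bar f\rangle=\langle\alpha,\bar f-f\rangle$. Hence $\|P\alpha\|\le Cn^{-1/2}\|\alpha\|$, and (4) completes the proof.

In case (b), take all norms on $I$. For $f\in\mathcal N$ we have $\|f'\|\le C|I|^{-1}\|f\|$, since rescaling $I$ to unit length keeps the coefficients of $L_0$ in a compact set. As before, $\|P\alpha\|\le C(n|I|)^{-1}\|\alpha\|$. For $\tau\in I$,

$$\|\bar\Gamma^j_\tau\|\le C|I|^{m-1/2-j},\qquad\|\bar\Gamma^j_\tau-\Gamma^j_\tau\|\le Cn^{-1/2}|I|^{m-1-j},$$

and the bound follows. Finally, $U_b$ vanishes to the right of $I$ by definition, and to the left because $b\perp\bar{\mathcal N}$. □

Let $N(s,V)$ be the largest dimension of a subspace of $H$ on which $\int U^2dV>sQ(U)$ for $U\ne0$. Put $F(s)=s^2/(1+s)^2$ and

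$$\mathcal D(V)=\int_0^\infty N(s,V)F'(s)\,ds .$$

Apart from an additive constant $m$, this is the trace of the squared Green operator. We shall use

$$\int_0^\infty s^{-1/2m}F'(s)\,ds=\int_0^\infty\frac{d\omega}{(1+\omega^{2m})^2}=\pi c_m. \tag{6}$$

**Lemma 3.** *For every finite measure $V$,*

$$\big|(\operatorname{tr}S_V^2)^{1/2}-\mathcal D(V)^{1/2}\big|\le C\big\{1+(V(0,1)/n)^{1/2}\big\}.$$

**Proof.** Consider the operators $\alpha\mapsto\langle\alpha,\Gamma_\tau\rangle$ and $\alpha\mapsto\langle\alpha,\bar\Gamma_\tau\rangle$ from $L_2(p\,dt)$ to $L_2(V)$. For each, form $\sum F(s_j^2)$ over its singular values $s_j$. By interlacing, the two sums differ from $\mathcal D(V)$ and $\operatorname{tr}S_V^2$, respectively, by at most $m$.

The function $s\mapsto F(s^2)^{1/2}$ is 1-Lipschitz. The $\ell_2$ distance between two sequences of singular values is at most the Hilbert–Schmidt distance between the operators (Mirsky, 1960). By (4), the latter is at most $C(V(0,1)/n)^{1/2}$. □

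The next lemma belongs to the spectral theory of Birman and Solomyak (1980). We include its short proof.

**Lemma 4.** *Let $\nu,\nu'$ be finite measures.*

*(a) $N(s+s',\nu+\nu')\le N(s,\nu)+N(s',\nu')$.*

*(b) If $\nu$ is carried by disjoint intervals $I_l$, then*

$$N(s,\nu)\le C\sum_l\big\{1+(|I_l|^{2m-1}\nu(I_l)/s)^{1/2m}\big\}.$$

*(c) If $w$ is the density of the absolutely continuous part of $\nu$, then*

$$\lim_{s\to0}s^{1/2m}N(s,\nu)=\pi^{-1}\int(pw)^{1/2m}.$$

**Proof.** Part (a) is the minimax principle.

For (b), cut $I_l$ into at most $2q$ open intervals, each of length at most $|I_l|/q$ and mass at most $\nu(I_l)/q$. If $U,\dots,U^{(m-1)}$ vanish at their endpoints, then

$$\int_{I_l}U^2d\nu\le q^{-2m}|I_l|^{2m-1}\nu(I_l)\int_{I_l}(U^{(m)})^2 .$$

Take $q$ of the order of the $l$th summand, large enough to give $\int U^2d\nu\le sQ(U)$, and count the linear conditions imposed.

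For a continuous density, (c) is Weyl's classical law. By (a) and (b) it extends to integrable densities through approximation in $L_1$. A singular measure is, up to arbitrarily small mass, carried by finitely many intervals of arbitrarily small total length. By (b) and Hölder's inequality its counting function is $o(s^{-1/2m})$. Another use of (a) finishes the proof. □

## 3. Asymptotic mean squared error of the best spline

Assume (A). The functions $\Gamma_z^j$, $j<m$, span the functions that vanish before $z$ and agree with an element of $\mathcal N$ from $z$ on. Hence

$$g=f_0+\int\Gamma_\tau\,d\mu(\tau)+\sum_{z\in Z\cap(0,1)}\ \sum_{j<m}c_{zj}\Gamma_z^j,\qquad f_0\in\mathcal N .$$

For $b\perp\bar{\mathcal N}$ this gives $\langle b,\bar g\rangle=\Lambda(U_b)$, where

$$\Lambda(U)=\int U\,d\mu+\sum_{z,j}c_{zj}U^{(j)}(z).$$

Call $z$ *singular* if some $c_{zj}\neq0$. For such $z$, let $j(z)$ be the largest such $j$ and put $c_z=c_{z,j(z)}$. Define $K$ as the set of $u\in H$ such that $u\mu\ge0$ and, at every singular $z$,

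$$u^{(i)}(z)=0\quad(i<j(z)),\qquad c_zu^{(j(z))}(z)\ge0. \tag{7}$$

This is the meaning of $uL_0g\ge0$ in (3). Indeed, suppose that $\Lambda(\psi u)\ge0$ for all smooth $\psi\ge0$ supported near $z$. Then $\psi\mapsto\Lambda(\psi u)$ is a positive measure there. The coefficients of $\psi^{(j(z))}(z),\dots,\psi'(z)$ must therefore vanish, and that of $\psi(z)$ must be nonnegative. Taken in this order, these conditions are (7).

Put $\Phi=\inf_K\mathcal J\in[0,\infty]$. The cone $K$ is convex and closed. On $K$ the functional $\mathcal J$ is coercive and, by Fatou's lemma, weakly lower semicontinuous. It is strictly convex where finite, because the sign of $u$ is prescribed almost everywhere on $\{\phi\neq0\}$. So if $\Phi<\infty$, there is a unique minimizer $u_*$.

We begin with the lower bound, in which the measures are entirely arbitrary.

**Lemma 5.** *Assume (A), and let $R_n(V_n)=O(h^{4m})$ along a subsequence. Put $\beta_n=h^{-2m}(I-S_{V_n})\bar g$ and $\nu_n=h^{2m}V_n$. There are $u\in K$ and a further subsequence along which*

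*(a) $\beta_n\to L_0^*u/p$ weakly in $L_2$;*

*(b) $\nu_n\to\mu/u$ vaguely on the open set $\{u\ne0\}\setminus Z$;*

*(c) $\liminf h\operatorname{tr}S_{V_n}^2\ge c_m\int|p\phi/u|^{1/2m}$.*

**Proof.** The $\beta_n$ are bounded, so we may assume that they converge weakly. The limit is orthogonal to $\mathcal N$, and thus equals $L_0^*u/p$ for some $u\in H$. Put $u_n=U_{\beta_n}$. The set of all $\Gamma_\tau^j$ is compact in $L_2$, so (4) gives $u_n\Rightarrow u$. Equation (5) becomes

$$\Lambda(U_b)=h^{2m}\langle b,\beta_n\rangle+\int U_bu_n\,d\nu_n,\qquad b\perp\bar{\mathcal N}. \tag{8}$$

Taking $b=\beta_n$ shows that

$$\int u_n^2\,d\nu_n\le C. \tag{9}$$

*Step 1: the sign constraint.* The conditions defining $K$ hold trivially at points where $u,\dots,u^{(m-1)}$ all vanish. Let $x$ be any other point, and let $i$ be the least index with $u^{(i)}(x)\neq0$. Choose compact intervals $J_0\subset\operatorname{int}J$ around $x$ such that $u^{(i)}\ne0$ on $J$. Then $u\neq0$ on $J\setminus\{x\}$.

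Let $\psi\ge0$ be smooth and supported inside $J$. We construct bounded vectors $b_n\perp\bar{\mathcal N}$ such that

$$U_{b_n}\Rightarrow\psi u,\qquad|U_{b_n}-\psi u_n|\le o(1)|u_n|\ \text{ everywhere}. \tag{10}$$

Lemma 2(b) supplies $b_n$ with the first property and with $U_{b_n}=0$ outside $J$. If $i=0$, the second property follows at once.

For $i\ge1$ we use an elementary fact. If $v^{(i-1)}$ is Lipschitz and $v^{(i)}\ge c>0$ almost everywhere on $J_0$, there are $z_1,\dots,z_i\in J_0$ such that

$$|v(t)|\ge\frac{c}{i!}\prod_l|t-z_l|\qquad\text{on }J_0.$$

To see this, let $z_1$ minimize $|v|$, so that $|v|\ge|v-v(z_1)|$. The quotient

$$\frac{v(t)-v(z_1)}{t-z_1}=\int_0^1v'(z_1+s(t-z_1))\,ds$$

has $(i-1)$th derivative at least $c/i$, and induction applies.

Choose such points, depending on $n$, for $v=\pm u_n$, and put $E_n=U_{b_n}-\psi u_n\Rightarrow0$. By Lemma 2(b) there are functions $W_0,\dots,W_{i-1}$ of the form $U_b$, with bounded $b$, that vanish outside $J$ and satisfy $W_l\Rightarrow t^l$ on $J_0$. The matrix of divided differences $[z_1,\dots,z_q]W_l$, $1\le q\le i$, differs by $o(1)$ from a bounded unit triangular matrix. We can therefore subtract from $U_{b_n}$ a combination of the $W_l$, with coefficients tending to zero, so that $[z_1,\dots,z_q]E_n=0$ for all $q\le i$.

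Newton's formula now gives $|E_n(t)|\le o(1)\prod|t-z_l|\le o(1)|u_n(t)|$ on $J_0$. On $J\setminus J_0$ the functions $u_n$ are bounded away from zero, and outside $J$ we have $E_n=0$. This proves (10).

By (8), (9) and (10),

$$\Lambda(\psi u)=\lim\int\psi u_n^2\,d\nu_n\ge0 .$$

Hence $u\in K$. The case $i=0$, $x\notin Z$ also gives (b).

*Step 2: the mass of $\nu_n$ below the scale $h$.* Group the cells into intervals $I$ of length comparable to $\ell=h^{3/2}$, and set $w_n=\nu_n(I)/|I|$ on $I$. Fix $\eta\in(0,1)$ and a smooth $\psi$ supported inside $(0,1)$, with $0\le\psi\le1$ and $\int\psi\ge1-\eta$. Let $\psi_I$ be $\psi$ rescaled to $I$.

Lemma 2(b) gives vectors $b_I$, with $b_I$ and $U_{b_I}$ vanishing outside $I$, such that

$$\|b_I\|\le C\ell^{1/2-m},\qquad|U_{b_I}-\psi_I|\le C(n\ell)^{-1/2}\to0 .$$

By (8),

$$\frac{|\Lambda(U_{b_I})|}{|I|}\le\frac{h^{2m}|\langle b_I,\beta_n\rangle|}{|I|}+(1+o(1))\,w_n\sup_I|u_n| .$$

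Regard each term as a function of $t\in I$. By Lebesgue's differentiation theorem, the left side tends to $|\phi(t)|\int\psi$ almost everywhere. By the Cauchy–Schwarz inequality, the first term on the right has integral at most $Ch^{2m}\ell^{-m}=Ch^{m/2}$. Also $\sup_I|u_n|\to|u(t)|$. Consequently every bounded $w$ with $0\le w\le(1-\eta)|\phi|/(|u|+\eta)$ satisfies

$$\int(w-w_n)_+\,dt\to0. \tag{11}$$

*Step 3: the variance.* Choose $\nu_n'\le\nu_n$ with $\nu_n'(I)=\min\{\nu_n(I),\int_Iw\}$. Choose $\nu_n''\ge0$ so that $\nu_n'+\nu_n''$ has the same mass as $w\,dt$ on each $I$. By (11), the total mass of $\nu_n''$ tends to zero.

Fix $\gamma>0$. Suppose that $U\in H$ and its first $m-1$ derivatives vanish on a uniform grid of $q=\lceil\gamma/h\rceil$ interior points. Then

$$\Big|\int U^2d(\nu_n'+\nu_n'')-\int U^2w\,dt\Big|\le C\ell\int|(U^2)'|\le C\ell q^{1-2m}Q(U)=o(h^{2m})Q(U).$$

So for fixed $s>0$ and large $n$,

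$$N\big(h^{2m}(s+2\gamma),w\,dt\big)\le N(h^{2m}s,\nu_n')+N(h^{2m}\gamma,\nu_n'')+mq .$$

The middle term on the right is $o(1/h)$ by Lemma 4(b). Apply Lemma 4(c) on the left and let $\gamma\to0$, to obtain

$$\liminf hN(h^{2m}s,\nu_n')\ge\pi^{-1}s^{-1/2m}\int(pw)^{1/2m}.$$

Fatou's lemma and (6) give $\liminf h\mathcal D(h^{-2m}\nu_n')\ge c_m\int(pw)^{1/2m}$. The measures $h^{-2m}\nu_n'\le V_n$ have mass $o(n)$. By Lemmas 3 and 1, the same lower bound therefore holds for $h\operatorname{tr}S_{V_n}^2$. Increasing $w$ and letting $\eta\to0$ proves (c). □

For the upper bound assume (B) as well, and put $\chi(t)=\prod_{z\in Z}|t-z|^{m-1/4}$. On an interval of $[0,1]\setminus Z$ where $\mu$ has constant sign, let $u_0=\pm\chi$ with that sign. On the other intervals let $u_0=\phi\chi$. Then $u_0\in H$, and its derivatives of order less than $m$ vanish on $Z$, so $u_0\in K$. Moreover,

$$\int_{\operatorname{dist}(t,Z)\ge\varrho}\frac{d|\mu|}{|u_0|}\le C\varrho^{-(m-1/4)}. \tag{12}$$

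Applying Hölder's inequality on the sets where $\operatorname{dist}(t,Z)\in[2^{-l-1},2^{-l})$ shows that $\mathcal J(u_0)<\infty$.

**Lemma 6.** *Assume (A) and (B), and let $u=u_*+\epsilon u_0$ with $\epsilon>0$. Then $\limsup h^{-4m}R_n^*\le\mathcal J(u)$.*

**Proof.** For any $U$, let $U^\sharp(z)=U^{(j(z))}(z)$ at singular points and $U^\sharp=U$ elsewhere. Put $\mu^\sharp=\mu+\sum c_z\delta_z$, so that $u^\sharp\mu^\sharp\ge0$. Define

$$dV^\sharp=h^{-2m}\frac{d|\mu^\sharp|}{|u^\sharp|+n^{-1/2}}. \tag{13}$$

Let $\mathcal N'$ be spanned by $\mathcal N$ and the $\Gamma_z^i$ with $z$ singular and $i<j(z)$. On the vectors orthogonal to $\bar{\mathcal N}'$, let $T$ be the map $b\mapsto U_b^\sharp\in L_2(V^\sharp)$, and let $A=T^*T$. Let $S$ be the identity on $\bar{\mathcal N}'$ and $A(I+A)^{-1}$ on its complement. If there are no singular points, $S=S_{V^\sharp}$.

In general $S$ is a limit of matrices $S_V$, so its risk is at least $R_n^*$. To see this, consider a singular point $z$ with $j=j(z)\ge1$. Replace the atom of $V^\sharp$ at $z$ by atoms of mass $M$ at $z,z-r,\dots,z-(j-1)r$, and an atom of mass $r^{-2j}V^\sharp\{z\}$ at $z-jr$. Letting $M\to\infty$ forces $U_b$ to vanish at the first $j$ points. On that subspace,

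$$r^{-j}U_b(z-jr)=\pm j!\,[z,\dots,z-jr]U_b .$$

As $r\to0$, this functional tends to $\pm U_b^{(j)}(z)$. The constraints, written as divided differences, tend to the linearly independent constraints $U_b^{(i)}(z)=0$, $i<j$. The limiting smoother is $S$.

*The bias.* By (7) and Lemma 2(a), there is $a\perp\bar{\mathcal N}'$ with $\|a\|^2\le Q(u)$ and $|U_a^\sharp-u^\sharp|\le Cn^{-1/2}$. For $b\perp\bar{\mathcal N}'$, (13) and the sign condition give

$$\langle b,\bar g\rangle=\int U_b^\sharp\,d\mu^\sharp=h^{2m}\int U_b^\sharp(U_a^\sharp+\theta)\,dV^\sharp,\qquad|\theta|\le Cn^{-1/2}.$$

Hence $(I-S)\bar g=h^{2m}(I+A)^{-1}(Aa+T^*\theta)$. Both $(I+A)^{-1}A$ and $(I+A)^{-1}T^*$ are contractions, and

$$\int\theta^2dV^\sharp\le Cn^{-1}h^{-2m}n^{1/2}=Ch^{1/2}.$$

Therefore

$$h^{-2m}\|(I-S)\bar g\|\le Q(u)^{1/2}+Ch^{1/4}. \tag{14}$$

*The variance.* Put $\nu_n=|\mu|/(|u|+n^{-1/2})$. The singular points cause changes of bounded rank, so $\operatorname{tr}S^2\le\operatorname{tr}S^2_{h^{-2m}\nu_n}+C$. The measure $h^{-2m}\nu_n$ has mass $o(n)$. By Lemma 3 it suffices to bound $h\mathcal D(h^{-2m}\nu_n)$.

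Since $u_*,u_0\in K$, we have $|u|=|u_*|+\epsilon|u_0|$ almost everywhere with respect to $|\mu|$. Fix a small $r>0$. On $\{\operatorname{dist}(t,Z)\ge r\}$, the measure $\nu_n$ is bounded by the fixed finite measure $|\mu|/|u|$, to which Lemma 4(c) applies.

Let $\nu_n^r$ be the remaining part of $\nu_n$. It is carried by $O(\log n)$ intervals of two kinds.

- Intervals on which the length and the distance to $Z$ are of order $\varrho=2^{-l}r\ge1/n$. By (12), each has mass at most $C\epsilon^{-1}\varrho^{-(m-1/4)}$.
- One interval of length $O(1/n)$ around each point of $Z$, with mass at most $Cn^{1/2}$.

Lemma 4(b) gives

$$hN(h^{2m}s,\nu_n^r)\le Ch\log n+Cs^{-1/2m}\big\{(r^{m-3/4}/\epsilon)^{1/2m}+n^{-(2m-3/2)/2m}\big\}.$$

Combine the two parts by Lemma 4(a), and let $n\to\infty$ and then $r\to0$. This yields

$$\limsup hN(h^{2m}s,\nu_n)\le\pi^{-1}s^{-1/2m}\int|p\phi/u|^{1/2m}.$$

The same estimates bound $hN(h^{2m}s,\nu_n)$ by $C(1+s^{-1/2m})$, with $C$ depending on $\epsilon$. We may therefore integrate against $F'$, and (6) gives

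$$\limsup h\operatorname{tr}S^2\le c_m\int|p\phi/u|^{1/2m}.$$

Since $1/n=h^{4m+1}$, this and (14) prove the lemma. □

We can now state the main result.

**Theorem 1.** *Let the design be regular. Under (A),*

$$\liminf_{n\to\infty}n^{4m/(4m+1)}R_n^*\ge\Phi .$$

*Under (A) and (B), $\Phi$ is finite and*

$$\lim_{n\to\infty}n^{4m/(4m+1)}R_n^*=\Phi=\min_{u\in K}\mathcal J(u).$$

*The constant $\Phi$ is positive unless $\phi=0$ almost everywhere.*

**Proof.** We have $h^{-4m}R_n(V_n)=\|\beta_n\|^2+\sigma^2h\operatorname{tr}S_{V_n}^2$. The first claim follows from Lemma 5(a) and (c), since the norm is weakly lower semicontinuous.

For the second, let $\epsilon\to0$ in Lemma 6. The first term of $\mathcal J(u_*+\epsilon u_0)$ tends to $Q(u_*)$, and the second is no larger than at $\epsilon=0$.

If $\Phi=0$, then $Q(u_*)=0$, so $u_*=0$. The second term of (2) then forces $\phi=0$ almost everywhere. □

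Call a sequence $V_n$, or $k_n$, *optimal* if $h^{-4m}R_n(V_n)\to\Phi$.

**Theorem 2.** *Assume (A) and (B).*

*(a) For every optimal sequence, $h^{-2m}(I-S_{V_n})\bar g\to L_0^*u_*/p$ in $L_2$. Moreover, $h^{2m}V_n\to\mu/u_*$ vaguely on $O=\{u_*\ne0\}\setminus Z$.*

*(b) On $O$, in the sense of distributions,*

$$L_0\Big(\frac{L_0^*u_*}{p}\Big)=\frac{\sigma^2c_m}{4m\,u_*}\Big|\frac{p\phi}{u_*}\Big|^{1/2m}. \tag{15}$$

*(c) If $g\in W_1^m[0,1]$ and $\epsilon_n\to0$ slowly enough, then*

$$k_n^2=n^{-2m/(4m+1)}\,\frac{|u_*|+\epsilon_n|u_0|+n^{-1/2}}{|\phi|}$$

*is optimal, where $k_n=\infty$ on $\{\phi=0\}$.*

**Proof.** For an optimal sequence, any limit $u$ in Lemma 5 satisfies $\mathcal J(u)\le\Phi$, and so equals $u_*$. The lower bounds for the bias and the variance must then both be attained. Hence $\|\beta_n\|^2\to Q(u_*)$, which turns weak convergence into strong convergence. Lemma 5(b) completes (a).

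Small smooth perturbations of $u_*$ supported in $O$ stay in $K$, and (15) is the resulting Euler equation. Part (c) is the construction (13) with a diagonal choice of $\epsilon$. □

Thus the local harmonic mean of an optimal $k_n^2$ is determined on $O$. The usual choices of $k$ can miss even the optimal order.

**Corollary.** *Assume (A), with $\phi$ not almost everywhere zero. Let $k_n^2=\lambda_n\rho$, where $\rho$ is a fixed positive function and $1/\rho$ is integrable. If $R_n(k_n)=O(n^{-4m/(4m+1)})$ along a subsequence, then $\rho\phi$ agrees almost everywhere with an element of $H$.*

**Proof.** By Lemma 5(c), the limit $u$ is nonzero almost everywhere on $\{\phi\ne0\}$. By Lemma 5(b), $h^{2m}/\lambda_n$ tends to some $c\in(0,\infty)$, and $\rho\phi=cu$ almost everywhere on $\{u\neq0\}$. On $\{u=0\}$ both sides vanish almost everywhere. □

In particular, under (A) and (B), consider a fixed step function $\rho$ that jumps at a point where $\phi$ is continuous and nonzero. Its risk exceeds the ideal risk by a factor tending to infinity, whatever $\lambda_n$ is used.

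We give two examples with $p=1$ and $L_0=D^m$. In each, the stated function solves (15), and convexity shows that it is the minimizer.

**Example 1.** Let $m=1$ and $g(t)=t$. For $0\le\vartheta\le\pi$,

$$t=\frac8{3\pi}\int_0^\vartheta\sin^4x\,dx,\qquad u_*(t)=\Big(\frac{\sigma}{3\pi}\Big)^{4/5}\sin^4\vartheta,\qquad\Phi=\frac{15\pi^2}{4}\Big(\frac\sigma{3\pi}\Big)^{8/5}.$$

The optimal $k^2$ vanishes like the $4/5$ power of the distance to the boundary. By the Corollary, a constant $k$ does not reach the order $n^{-4/5}$.

**Example 2.** Let $g^{(m)}(t)=(t(1-t))^{m(2m+1)}$. Then $u_*$ is a multiple of $(t(1-t))^m$, and the optimal $k^2$ is proportional to $(t(1-t))^{-2m^2}$. Here a constant $k$ does reach the optimal order, with the classical constant $\min_{c>0}\mathcal J(c\phi)$. For cubic splines, $\Phi$ is about $0.48$ times that constant.

## 4. Choosing the smoothing function from the data

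Let $\sigma$ be known. For any vector $v$, write $R_n(k;v)$ and $R_n^*(v)$ for the risk and the ideal risk when $\bar g=v$. We minimize the exact risk at a pilot estimate.

The pilot is a dyadic piecewise polynomial fit, as in Donoho (1997). Let $\mathcal T$ range over the partitions of $\{1,\dots,n\}$ obtained by repeatedly halving blocks of consecutive indices, and let $|\mathcal T|$ be the number of blocks. Let $\Pi_{\mathcal T}$ be the projection onto the vectors that are polynomials in $t_i$ of degree at most $2m$ on each block. Choose $\hat{\mathcal T}$ to minimize

$$\|y-\Pi_{\mathcal T}y\|^2+(16m+33)\sigma^2|\mathcal T|/n,$$

and put $\tilde g=\Pi_{\hat{\mathcal T}}y$.

Fix a sequence of smooth positive functions whose smoother matrices are dense among all $S_V$. Let $\hat k$ be the first of them with

$$R_n(\hat k;\tilde g)\le R_n^*(\tilde g)+\sigma^2/n .$$

The estimate is the L-smoothing spline $\hat g=S_{\hat k}y$, computed from the same data.

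**Theorem 3.** *There is a constant $C$, depending only on $m$, such that for every $g$*

$$E\big(\|\hat g-\bar g\|-R_n^*(\bar g)^{1/2}\big)^2\le C\min_{\mathcal T}\big\{\|\bar g-\Pi_{\mathcal T}\bar g\|^2+\sigma^2|\mathcal T|/n\big\}. \tag{16}$$

*If the design is regular and $g\in W_2^{2m}$ on each interval of $[0,1]\setminus Z$, then*

$$E\big|\,n^{4m/(4m+1)}\|\hat g-\bar g\|^2-\Phi\,\big|\to0 .$$

**Proof.** There are at most $4^{j-1}$ partitions with $j$ blocks, so $\sum_{\mathcal T}e^{-2|\mathcal T|}<1/2$. Denote the minimum in (16) by $B_n$, and let $\mathcal T_0$ attain it.

We first treat the pilot by the usual model selection argument (Birgé and Massart, 2001). Let $\Pi'_{\mathcal T}$ project onto the sum of the ranges of $\Pi_{\mathcal T}$ and $\Pi_{\mathcal T_0}$. We use $P(\chi_d^2>2d+3x)\le e^{-x}$ (Laurent and Massart, 2000). It gives a variable $\xi\ge0$ with $E\xi\le1$ such that, for all $\mathcal T$,

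$$n\|\Pi'_{\mathcal T}\varepsilon\|^2/\sigma^2\le(4m+2)(|\mathcal T|+|\mathcal T_0|)+6|\mathcal T|+3\xi .$$

With $g_0=\Pi_{\mathcal T_0}\bar g$, we also have

$$2\langle\varepsilon,\tilde g-g_0\rangle\le\tfrac12\|\tilde g-\bar g\|^2+\tfrac12\|g_0-\bar g\|^2+4\|\Pi'_{\hat{\mathcal T}}\varepsilon\|^2 .$$

Comparing the criterion at $\hat{\mathcal T}$ and at $\mathcal T_0$ now gives

$$E\big\{\|\tilde g-\bar g\|^2+\sigma^2|\hat{\mathcal T}|/n\big\}\le CB_n. \tag{17}$$

Next fix $\mathcal T$, write $\Pi=\Pi_{\mathcal T}$, and let $S$ be the smoother that the rule selects from the pilot $\Pi y$. This $S$ is independent of $(I-\Pi)\varepsilon$. Put

$$X_{\mathcal T}=\|(S-I)\Pi y+S(I-\Pi)\varepsilon\| .$$

Since $0\le S\le I$ and $\|(I-\Pi)\bar g\|\le\|\Pi y-\bar g\|$,

$$\big|\,\|Sy-\bar g\|-X_{\mathcal T}\big|\le2\|\Pi y-\bar g\| .$$

Conditionally on $\Pi y$, the second moment of $X_{\mathcal T}$ is

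$$\|(I-S)\Pi y\|^2+\sigma^2n^{-1}\operatorname{tr}\{S(I-\Pi)S\},$$

which is within $(2m+1)\sigma^2|\mathcal T|/n$ of $R_n^*(\Pi y)$. Also, $X_{\mathcal T}$ is a $\sigma n^{-1/2}$-Lipschitz function of a standard normal vector. Gaussian concentration and a union bound give a variable $\xi'\ge0$ with $E\xi'\le1$ such that, for all $\mathcal T$,

$$\big(X_{\mathcal T}-R_n^*(\Pi_{\mathcal T}y)^{1/2}\big)^2\le C\sigma^2(|\mathcal T|+\xi')/n .$$

The map $v\mapsto R_n^*(v)^{1/2}$ is 1-Lipschitz, being an infimum of 1-Lipschitz maps. Taking $\mathcal T=\hat{\mathcal T}$ and using (17) proves (16).

Finally, let $g$ be piecewise in $W_2^{2m}$. Take the dyadic partition into $d$ blocks of nearly equal size. Keep halving any block with more than one knot whose span contains a point of $Z$; this adds $O(\log n)$ blocks. Taylor's formula on the span $J$ of each block gives

$$\|\bar g-\Pi_{\mathcal T}\bar g\|^2\le Cd^{-4m}\sum_J\min_c\int_J(g^{(2m)}-c)^2=o(d^{-4m})$$

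as $d\to\infty$. Taking $d$ of order $\eta/h$ and then letting $\eta\to0$ shows that $B_n=o(h^{4m})$. The last claim follows from (16) and Theorem 1. □

**Remark.** Theorems 1 and 2 use only that the errors are centred and uncorrelated with variance $\sigma^2$. They concern a choice of $k$ that may depend on $g$. Theorem 3 shows that the ideal constant can be attained under the classical assumption of $2m$ derivatives, imposed only piecewise. As is common with plug-in rules, the pilot then has an error of smaller order than the spline that it tunes. We do not claim attainability for the rougher functions allowed by (B), or an efficient algorithm for computing $\hat k$.

## References

Abramovich, F.P. (1993), The asymptotic mean squared error of L-smoothing splines, *Statist. Probab. Lett.* **18**, 179–182.

Abramovich, F. and V. Grinshtein (1999), Derivation of equivalent kernel for general spline smoothing: a systematic approach, *Bernoulli* **5**, 359–379.

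Abramovich, F. and D.M. Steinberg (1996), Improved inference in nonparametric regression using $L_k$-smoothing splines, *J. Statist. Plann. Inference* **49**, 327–341.

Abramson, I.S. (1982), On bandwidth variation in kernel estimates – a square root law, *Ann. Statist.* **10**, 1217–1223.

Birgé, L. and P. Massart (2001), Gaussian model selection, *J. Eur. Math. Soc.* **3**, 203–268.

Birman, M.Sh. and M.Z. Solomyak (1980), *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory* (Amer. Math. Soc., Providence, RI).

Donoho, D.L. (1997), CART and best-ortho-basis: a connection, *Ann. Statist.* **25**, 1870–1911.

Kim, H. and X. Huo (2014), Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines, *Electron. J. Statist.* **8**, 159–183.

Kimeldorf, G.S. and G. Wahba (1971), Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33**, 82–95.

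Laurent, B. and P. Massart (2000), Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* **28**, 1302–1338.

Mirsky, L. (1960), Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* **11**, 50–59.

Oehlert, G.W. (1992), Relaxed boundary smoothing splines, *Ann. Statist.* **20**, 146–160.

Pintore, A., P. Speckman and C.C. Holmes (2006), Spatially adaptive smoothing splines, *Biometrika* **93**, 113–125.

Rice, J. and M. Rosenblatt (1983), Smoothing splines: regression, derivatives and deconvolution, *Ann. Statist.* **11**, 141–156.

Wang, X., P. Du and J. Shen (2013), Smoothing splines with varying smoothing parameter, *Biometrika* **100**, 955–970.
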